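# A Short Proof of the Label Complexity Bound for Active Learning from Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Chaudhuri and Javidi gave an active learning algorithm that starts from data logged under a known selection policy. Their main theorem bounds its number of label queries, and a companion theorem bounds its error.

We give a short, self-contained proof of both theorems for the same algorithm. The idea is to compare square roots of losses: on that scale, the central step of the analysis becomes a triangle inequality. The only concentration bound needed is Bernstein's inequality, which we also prove, and the resulting guarantees are slightly stronger than the original ones. The printed theorems contain a few slips that make them false if read literally. We use the readings under which the original proofs operate, and show by examples that these corrections are needed.

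## 1 Introduction

In counterfactual learning, a logging policy decides which labels are recorded, yet the learned classifier must perform well on the whole population. Outcomes of a treatment, for instance, are known only for the patients who received it. An active learner can fill the gaps in such a record by asking for the labels of new examples, and one would like to know how many requests are enough.

Yan, Chaudhuri and Javidi [12] answer this with a disagreement-based algorithm that clips importance weights and uses empirical second moments. They bound its error in [12, Theorem 4] and its number of queries in [12, Theorem 6]. The hardest step of their analysis shows that every classifier the algorithm retains is close to the optimal one. It bounds the excess error by passing among several pairwise second moments, empirical and population, with the help of an imported concentration theorem. It then solves the resulting quadratic inequality.

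We show that this step needs only three comparisons, all of one form:

1. the error of a retained classifier with its empirical loss;
2. that loss with the smallest empirical loss;
3. the empirical loss of the optimal classifier with its error.

Each comparison says that two square roots differ by at most a deterministic amount, so the three can be added. The same fact about square roots replaces the imported concentration theorem. One further use of Bernstein's inequality then counts the queries of all epochs at once.

## 2 Related Work

The algorithm and the two theorems are due to [12], which builds on [11]. We know of no other proof of them. We keep the usual outline of disagreement-based analyses [3, 5, 7]: the optimal classifier is never discarded, the remaining candidates are near it, and queries fall where candidates disagree. That a radius of the order of the optimal error plus a deviation term suffices for counting queries goes back at least to Dasgupta, Hsu and Monteleoni [6]. That inferred labels can only favor the optimal classifier is used in [8] and in [12].

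Our tools are also classical. The square root is the variance-stabilizing transformation for counts [1], and it underlies relative deviation bounds (see [4]). Applying Bernstein's inequality to variables and to their squares is how Audibert, Munos and Szepesvári [2] obtain an empirical Bernstein bound. Concentration of empirical standard deviations and variance penalization are developed in [9, 10], and [12] imports its second-moment bound from [10].

Lemmas 5 and 6 below are facts from [12], which we prove again, and the last step in the proof of Theorem 1 follows [9, 12]. Our contribution is the shorter route through Lemmas 4, 8 and 9 and the single count of queries.

## 3 Problem Setup

Let $D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $\mathcal H$ be a finite set of classifiers. We assume $|\mathcal H|\ge2$, since otherwise there are no queries and no excess error. The pairs $(X_t,Y_t)$, $1\le t\le m+n$, are i.i.d. from $D$.

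The first $m$ pairs form the logged data. For each of them an independent coin $Z_t\in\{0,1\}$ with mean $Q_0(X_t)$ is tossed, and $Y_t$ is shown when $Z_t=1$. The policy $Q_0:\mathcal X\to[0,1]$ is known. The other $n$ instances arrive online, and the learner sees their labels only on request.

**Notation.** Write $e_h(x,y)=\mathbf 1\{h(x)\ne y\}$ and $l(h)=\mathbb E\,e_h(X,Y)$. Fix a minimizer $h^\star$ of $l$ over $\mathcal H$, and put $e_\star=e_{h^\star}$ and $\nu=l(h^\star)$. The ball $B(h^\star,r)$ consists of the $h\in\mathcal H$ with $\Pr(h(X)\ne h^\star(X))\le r$. The set $\mathrm{DIS}(C)$ consists of the points at which two members of $C$ disagree. Put $q_0=\inf_xQ_0(x)$ and $\alpha=m/n$, and fix $\delta\in(0,1)$. Logarithms are natural.

Appendices A–D contain the whole proof. Appendix E contains examples and is not used in the proof.

## 4 Variance-Controlled Importance Sampling

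This section restates the estimators of [12] in compact notation. The online data are split into epochs of lengths $\tau_1,\dots,\tau_K$, which sum to $n$. For $0\le k\le K$ let

$$
n_k=\tau_1+\dots+\tau_k,\qquad N_k=m+n_k,\qquad \delta_k=\frac{\delta}{2(k+1)(k+2)},\qquad L_k=\log\frac{|\mathcal H|}{\delta_k}.
$$

### 4.1 Weights and Clipping

Starting from $s_0=mQ_0$, the query policies and importance weights are the functions

$$
Q_k=\mathbf 1\Big\{s_{k-1}<\frac m2Q_0+n_k\Big\},\qquad s_k=s_{k-1}+\tau_kQ_k\quad(k\ge1),\qquad w_k=\frac{N_k}{s_k}\quad(k\ge0),
$$

with $N_k/0=\infty$. The clipping threshold is

$$
M_k=\inf\Big\{M\ge1:\ \frac{2ML_k}{N_k}\ge\Pr\Big(\frac{N_k}{mQ_0(X)+n_k}>\frac M2\Big)\Big\}.\tag{1}
$$

Finally, put

$$
\varepsilon_k=\frac{M_kL_k}{N_k},\qquad \sigma_k=\varepsilon_k+\frac{M_k^2\sqrt{L_k}}{N_k^{3/2}}.\tag{2}
$$

None of these objects depends on the sample.

### 4.2 Loss and Second Moment

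For $t$ in epoch $k$, that is, $N_{k-1}<t\le N_k$, set $Z_t=Q_k(X_t)$. For any $k$ and any $t\le N_k$, let $a_{k,t}=Z_t/s_k(X_t)$ if $w_k(X_t)\le M_k$, and $a_{k,t}=0$ otherwise. Thus $0\le a_{k,t}\le M_k/N_k$. For a vector $f=(f_t)$ define

$$
P_kf=\sum_{t\le N_k}a_{k,t}f_t,\qquad \|f\|_k=\Big(L_k\sum_{t\le N_k}a_{k,t}^2f_t^2\Big)^{1/2}.
$$

Note that $\|\cdot\|_k$ is a seminorm. A function $f(x,y)$ is identified with the vector $(f(X_t,Y_t))_t$.

The algorithm holds a label $\tilde Y_t$, observed or inferred, whenever $Z_t=1$. We write $\tilde e_h$ for the vector with entries $e_h(X_t,\tilde Y_t)$; coordinates with $Z_t=0$ have weight zero and play no role. In the notation of [12],

$$
P_k\tilde e_h=l(h;\tilde S_k,M_k),\qquad \|\tilde e_h\|_k^2=\frac{L_k}{N_k}\hat{\mathrm V}(h;\tilde S_k,M_k),\qquad \|\tilde e_h-\tilde e_g\|_k^2=\frac{L_k}{N_k}\hat{\mathrm V}(h,g;\tilde S_k,M_k).
$$

## 5 Active Learning with Observational Data

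Two techniques shorten the analysis.

#### Key Technique 1: Comparing Square Roots

If $|x-y|\le p^2+q(\sqrt x+\sqrt y)$, then $|\sqrt x-\sqrt y|\le p+q$. Both the deviation bound for a single loss and the algorithm's elimination test give inequalities of this form. So if $h$ passes the test against the empirical minimizer $\hat h_k$, then

$$
\sqrt{l(h)}\ \approx\ \sqrt{P_ke_h}\ \approx\ \sqrt{P_ke_{\hat h_k}}\ \le\ \sqrt{P_ke_\star}\ \approx\ \sqrt\nu,
$$

where each $\approx$ costs $O(\sqrt{\sigma_k})$. Hence $h$ is within distance $O(\nu+\sigma_k)$ of $h^\star$.

#### Key Technique 2: Counting All Queries Together

The region in which the algorithm queries is random, but the preceding bound places it inside a set that does not depend on the data. The number of visits to these sets over the whole run is a single sum of independent indicators. No conditioning on earlier epochs is needed.

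### 5.1 Algorithm

The algorithm uses an absolute constant $\gamma$, called $\gamma_1$ in [12], where it is only required to be large enough. We allow any fixed $\gamma\ge16$. Ties are broken arbitrarily.

**Algorithm 1** (Yan, Chaudhuri and Javidi [12]).

1. Set $C_0=\mathcal H$, and set $\tilde Y_t=Y_t$ for each logged example with $Z_t=1$.
2. For $k=0,\dots,K-1$:
   - Let $\hat h_k$ minimize $P_k\tilde e_h$ over $C_k$.
   - Let $C_{k+1}=\{h\in C_k:\ P_k(\tilde e_h-\tilde e_{\hat h_k})\le\gamma\sigma_k+\gamma\|\tilde e_h-\tilde e_{\hat h_k}\|_k\}$.
   - For each $t$ in epoch $k+1$ with $Z_t=1$: if $X_t\in\mathrm{DIS}(C_{k+1})$, query and set $\tilde Y_t=Y_t$; if not, set $\tilde Y_t=\hat h_k(X_t)$.
3. Return a minimizer $\hat h$ of $P_K\tilde e_h+\gamma\|\tilde e_h\|_K$ over $C_K$.

### 5.2 Analysis

The first result is the error bound, which corresponds to [12, Theorem 4].

**Theorem 1.** *With probability at least $1-\delta$,*

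$$
l(\hat h)\le\nu+3\gamma\sqrt{VL_K}+11\gamma\frac{M_KL_K}{m+n},\qquad\text{where}\quad V=\mathbb E\Big[\frac{\mathbf 1\{h^\star(X)\ne Y\}}{mQ_0(X)+n}\,\mathbf 1\Big\{\frac{m+n}{mQ_0(X)+n}\le M_K\Big\}\Big].
$$

The bound on queries involves the following quantities.

**Definition 2.** The modified disagreement coefficient is

$$
\tilde\theta=\sup_{r>2\nu}\frac1r\Pr\Big(\mathrm{DIS}(B(h^\star,r))\cap\Big\{x:Q_0(x)\le\frac{2n}m\Big\}\Big).
$$

Also let $\xi_k=M_k(mq_0+n_k)/N_k$, $\ \xi=\max_{1\le k\le K}\xi_k$, $\ \bar M=\max_{1\le k\le K}M_k$, and $\Lambda=\log\frac{|\mathcal H|\log n}{\delta}$.

**Theorem 3.** *Let $\tau_k=2^k$. There is an absolute constant $c$ such that, with probability at least $1-\delta$, the number of queries made by Algorithm 1 is at most*

$$
c\,\tilde\theta\left(n\nu+\frac{\xi\log n}{\alpha q_0+1}\Big(\Lambda+\bar M\sqrt{\frac{\Lambda}{n\alpha}}\Big)\right)+2+2\log\frac4\delta.\tag{3}
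$$

Since $\alpha q_0+1\ge1$, the first summand of (3) is at most the expression in [12, Theorem 6], namely

$$
c\,\tilde\theta\left(n\nu+\sqrt{\frac{n\nu\xi\Lambda}{\alpha q_0+1}}+\frac{\bar M\xi\log n}{\sqrt{n\alpha}}\sqrt\Lambda+\frac{\xi\log n}{\alpha q_0+1}\Lambda\right).\tag{4}
$$

### 5.3 Discussion

The main text of [12] differs from its proofs in five places. We follow the proofs each time. Appendix E shows that keeping any one of the printed versions gives a false statement.

- **The threshold in $\tilde\theta$.** The printed definition uses $Q_0\le n/(2m)$. The algorithm queries where $Q_0<2n/m$, and the original proof bounds that region (Example 11).
- **The ratio $\xi$.** It is printed as $\min_k\xi_k$, but the original proof uses $\xi_k\le\xi$ for every $k$ (Example 11).
- **The additive term.** The original proof ends with an extra $1+2K\log(4/\delta_K)$, which the statement omits. Our additive term is smaller than that, and it cannot be dropped altogether (Example 12).
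- **The slack $\sigma_k$.** Formula (2) is the one in the appendix of [12]. Its pseudocode has $L_k$ in place of $\sqrt{L_k}$, and (4) fails for that version (Example 13). Our proof covers that version too, with $\Lambda$ in place of $\sqrt\Lambda$ in (3).
- **The confidence in the error bound.** The original proof gives $L_K$, while the statement prints $\log(|\mathcal H|/\delta)$ (Example 14).

With these readings, Theorems 1 and 3 imply the two theorems of [12], and they improve on them slightly.

- The error bound no longer has a term of order $M_K^2/(m+n)^{3/2}$.
- The $\bar M$ term of the query bound gains a factor $1/(\alpha q_0+1)$.
- The ratio $\xi$ may be replaced by the last ratio $\xi_K$ (Remark 10).
- Until the final substitution, the proof uses only $\sigma_k\ge\varepsilon_k$. Running the algorithm with $\sigma_k=\varepsilon_k$ therefore removes the $\bar M$ term entirely.

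The original argument rests on fourteen auxiliary statements, two of them quoted from the literature. Ours rests on six short lemmas, all proved below. The main saving is Lemma 9, which replaces [12, Lemmas 24 and 25] and involves no population second moment.

## 6 Conclusion

On the square-root scale, estimating a loss and passing the elimination test each cost a fixed additive amount. Together with Bernstein's inequality, this gives both guarantees for the algorithm of [12]. It also shows that the higher-order terms in the algorithm and in its bounds are unnecessary.

## Appendix A. Preliminaries

### A.1 An Elementary Fact

**Lemma 4.** *If $x,y,p,q\ge0$ and $|x-y|\le p^2+q(\sqrt x+\sqrt y)$, then $|\sqrt x-\sqrt y|\le p+q$.*

*Proof.* Otherwise $z:=\sqrt x+\sqrt y\ge|\sqrt x-\sqrt y|>p+q$, and so $|x-y|>(p+q)z\ge p^2+qz$. ∎

### A.2 Facts on Inferred Labels

**Lemma 5.** *Let $h,g\in C_k$. At every coordinate $t\le N_k$ with $Z_t=1$, we have $\tilde e_h-\tilde e_g=e_h-e_g$ and $0\le\tilde e_h\le e_h$.*

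*Proof.* Only inferred labels matter. Suppose $\tilde Y_t=\hat h_j(X_t)$ was inferred, where $j<k$. All members of $C_{j+1}$ agree at $X_t$, and they include $\hat h_j$, $h$ and $g$. So at this coordinate $\tilde e_h=\tilde e_g=0$ and $e_h=e_g$. ∎

In particular, we may erase the tildes in the definitions of $\hat h_k$ and $C_{k+1}$.

### A.3 Facts on the Query Strategy

**Lemma 6.**

- (a) *If $k\ge1$ and $Q_k(x)=1$, then $Q_0(x)<2n/m$.*
- (b) *$\frac12(mQ_0+n_k)\le s_k\le mQ_0+n_k$.*
- (c) *$\Pr(w_k(X)>M_k)\le2\varepsilon_k$.*

*Proof.* (a) At such a point, $mQ_0\le s_{k-1}<\frac m2Q_0+n$.

(b) The upper bound is clear. We show $s_k\ge\frac m2Q_0+n_k$ by induction, the case $k=0$ being trivial. Where $Q_k=0$, it holds by the definition of $Q_k$. Where $Q_k=1$, both sides grow by $\tau_k$.

(c) The inequality in (1) holds at $M=M_k$, because both sides are right-continuous in $M$. Now use $w_k\le2N_k/(mQ_0+n_k)$, which follows from (b). ∎

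## Appendix B. Deviation Bounds

**Lemma 7 (Bernstein's inequality).** *Let $b,u>0$, and let $R_t$ be finitely many independent variables with $|R_t|\le b$ and $\sum_t\mathbb ER_t^2\le v$. With probability at least $1-2e^{-u}$,*

$$
\Big|\sum_t(R_t-\mathbb ER_t)\Big|\le bu+2\sqrt{uv}.
$$

*Proof.* Let $S$ be the centered sum and $\lambda=1/(b+\sqrt{v/u})$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\lambda R_t}\le\exp(\pm\lambda\mathbb ER_t+\lambda^2\mathbb ER_t^2)$, and hence $\mathbb Ee^{\pm\lambda S}\le e^{\lambda^2v}$. By Markov's inequality, $|S|\le u/\lambda+\lambda v\le bu+2\sqrt{uv}$ except with probability at most $2e^{-u}$. ∎

Let $\mathcal F=\{e_h,\ e_h-e_\star:h\in\mathcal H\}$, and let $v_k(f)=\mathbb E[f^2\,\mathbf 1\{w_k\le M_k\}/s_k]$, with $0/0=0$.

**Lemma 8.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, for all $0\le k\le K$ and $f\in\mathcal F$,*

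$$
|P_kf-\mathbb Ef|\le16\varepsilon_k+3\|f\|_k,\tag{5}
$$

$$
\|f\|_k\le\sqrt{L_kv_k(f)}+5\varepsilon_k.\tag{6}
$$

*Proof.* Fix $k$ and $f$. Put $R_t=a_{k,t}f(X_t,Y_t)$, $W=\sum_{t\le N_k}R_t^2$, $v=v_k(f)$, $b=M_k/N_k$ and $u=2L_k$. Then $|R_t|\le b$ and $bu=2\varepsilon_k$.

The policies do not depend on the data. Therefore the $R_t$ are independent, and $\sum_{t\le N_k}\mathbb E[Z_t\varphi(X_t,Y_t)]=\mathbb E[s_k\varphi]$ for every bounded $\varphi$. It follows that

$$
\sum_t\mathbb ER_t=\mathbb E[f\,\mathbf 1\{w_k\le M_k\}],\qquad\sum_t\mathbb ER_t^2=v,\qquad\sum_t\mathbb ER_t^4\le b^2v.
$$

The first quantity is within $2\varepsilon_k$ of $\mathbb Ef$ by Lemma 6(c). Apply Lemma 7 to $(R_t)$ and to $(R_t^2)$. Except with probability at most $4e^{-u}$,

$$
|P_kf-\mathbb Ef|\le4\varepsilon_k+2\sqrt{uv}\qquad\text{and}\qquad|W-v|\le b^2u+2b\sqrt u\sqrt v.
$$

By Lemma 4, the second inequality gives $|\sqrt W-\sqrt v|\le3b\sqrt u$. Since $\|f\|_k=\sqrt{L_kW}$, this proves (6). It also gives $2\sqrt{uv}\le2\sqrt{uW}+6bu\le3\|f\|_k+12\varepsilon_k$, which proves (5).

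Finally, $|\mathcal H|\ge2$ and $\delta_k\le1/4$, so the total failure probability is at most $\sum_k8|\mathcal H|e^{-2L_k}=\sum_k8\delta_k^2/|\mathcal H|\le\sum_k\delta_k\le\delta/2$. ∎

## Appendix C. A Technical Lemma for Disagreement-Based Active Learning

**Lemma 9.** *Let $r_k=3\nu+18\gamma^2\sigma_k$. On $\mathcal E$, we have $h^\star\in C_{k+1}\subseteq B(h^\star,r_k)$ for $0\le k<K$.*

*Proof.* Assume inductively that $h^\star\in C_k$, and write $g=\hat h_k$. By Lemma 5 we may work with true labels. Since $\mathbb E(e_g-e_\star)\ge0$, inequality (5) gives $P_k(e_\star-e_g)\le16\varepsilon_k+3\|e_\star-e_g\|_k$. Hence $h^\star\in C_{k+1}$.

Every $h\in\mathcal H$ satisfies $\|e_h\|_k\le\sqrt{\sigma_kP_ke_h}$, because $L_ka_{k,t}\le\varepsilon_k\le\sigma_k$. So (5) and the test defining $C_{k+1}$ give, respectively,

$$
\begin{aligned}
|P_ke_h-l(h)|&\le16\sigma_k+3\sqrt{\sigma_k}\sqrt{P_ke_h}&&(h\in\mathcal H),\\
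0\le P_ke_h-P_ke_g&\le\gamma\sigma_k+\gamma\sqrt{\sigma_k}\big(\sqrt{P_ke_h}+\sqrt{P_ke_g}\big)&&(h\in C_{k+1}).
\end{aligned}
$$

By Lemma 4, the square roots of the two compared quantities differ by at most $7\sqrt{\sigma_k}$ in the first line, and by at most $2\gamma\sqrt{\sigma_k}$ in the second. Also $P_ke_g\le P_ke_\star$. Thus every $h\in C_{k+1}$ satisfies

$$
\sqrt{l(h)}\le\sqrt{P_ke_h}+7\sqrt{\sigma_k}\le\sqrt{P_ke_\star}+(7+2\gamma)\sqrt{\sigma_k}\le\sqrt\nu+3\gamma\sqrt{\sigma_k}.
$$

Squaring, we get $\Pr(h(X)\ne h^\star(X))\le l(h)+\nu\le r_k$. ∎

## Appendix D. Proofs for Section 5.2

*Proof of Theorem 1.* On $\mathcal E$, both $\hat h$ and $h^\star$ lie in $C_K$. By (5), Lemma 5 and the triangle inequality,

$$
l(\hat h)-\nu\le\big(P_K\tilde e_{\hat h}+\gamma\|\tilde e_{\hat h}\|_K\big)-P_K\tilde e_{h^\star}+\gamma\|\tilde e_{h^\star}\|_K+\gamma\varepsilon_K.
$$

By the choice of $\hat h$, the right side is at most $2\gamma\|\tilde e_{h^\star}\|_K+\gamma\varepsilon_K$. Lemma 6(b) gives $v_K(e_\star)\le2V$. So Lemma 5 and (6) give $\|\tilde e_{h^\star}\|_K\le\|e_\star\|_K\le\sqrt{2VL_K}+5\varepsilon_K$, and the theorem follows. ∎

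*Proof of Theorem 3.* Define

$$
A_k=\mathrm{DIS}(B(h^\star,r_k))\cap\{Q_0\le2n/m\},\qquad J=\sum_{k=1}^{K-1}\ \sum_{N_k<t\le N_{k+1}}\mathbf 1\{X_t\in A_k\}.
$$

On $\mathcal E$, Lemmas 6(a) and 9 show that every point queried in epoch $k+1$ lies in $A_k$. The number of queries is then at most $\tau_1+J$.

The sets $A_k$ are deterministic, and $\Pr(A_k)\le\tilde\theta r_k$ because $r_k>2\nu$. Lemma 7 with $b=1$, $v=\mathbb EJ$ and $u=\log(4/\delta)$ gives $J\le2\mathbb EJ+2u$ with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, the number of queries is at most

$$
\tau_1+2\log\frac4\delta+\tilde\theta\Big(6n\nu+36\gamma^2\sum_{k=1}^{K-1}\tau_{k+1}\sigma_k\Big).
$$

For $\tau_k=2^k$ we have $\tau_1=2$, and $\tau_{k+1}\le2n_k$ when $k\ge1$. Therefore

$$
\tau_{k+1}\sigma_k\le2\,\frac{n_kM_k}{N_k}\Big(L_K+\bar M\sqrt{\frac{L_K}m}\Big),\qquad\frac{n_kM_k}{N_k}=\frac{\xi_kn_k}{mq_0+n_k}\le\frac{\xi}{\alpha q_0+1}.\tag{7}
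$$

Since $K\le\log_2n$, $L_K=O(\Lambda)$ and $m=n\alpha$, the bound (3) follows. ∎

**Remark 10.** Theorem 3 remains true with $\xi_K$ in place of $\xi$. To see this, fix $k\ge1$ and put $\rho=n/n_k$ and $M=\rho M_KN_k/N_K$. Then $M\ge M_K\ge1$. Also $L_K\le\rho L_k$, because $L_{j+1}\le2L_j$ and $n_{j+1}\ge2n_j$ for each $j$. So

$$
\Pr\Big(\frac{N_k}{mQ_0(X)+n_k}>\frac M2\Big)\le\Pr\Big(\frac{N_K}{mQ_0(X)+n}>\frac{M_K}2\Big)\le\frac{2M_KL_K}{N_K}\le\frac{2ML_k}{N_k}.
$$

By (1), $M_k\le M$. This says $n_kM_k/N_k\le nM_K/N_K=\xi_K/(\alpha q_0+1)$, which may be used in (7).

## Appendix E. Examples for Section 5.3

Each example refutes a printed reading even when all the other corrections are made. Throughout, $\tau_k=2^k$, $Y\equiv+1$ and $h^\star\equiv+1$, so $\nu=0$. A classifier $h\in C_k$ is retained whenever $P_ke_h\le\gamma\sigma_k$.

**Example 11 (the threshold and the minimum).** Let $\mathcal X=\{0,1,\dots,n\}$, with $X$ uniform on $\{1,\dots,n\}$. Let $Q_0(0)=0$ and $Q_0=1/2$ elsewhere, and take $m=2n$ and $\delta=1/4$. Let $\mathcal H=\{h^\star,h_1,\dots,h_n\}$, where $h_i$ errs only at $i$.

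The number $J_i$ of sample points equal to $i$ satisfies $\mathbb E2^{J_i}\le e^3$. So with probability $1-o(1)$, every $J_i$ is at most $16\log n$. In that case $P_ke_{h_i}\le J_iM_k/N_k\le\gamma\sigma_k$, and nothing is ever discarded. Moreover $Q_K=1$ on $\{1,\dots,n\}$, since $s_{K-1}\le n+n_{K-1}<3n/2$. The algorithm thus makes at least $\tau_K>n/2$ queries.

With the printed threshold $n/(2m)=1/4$, the coefficient $\tilde\theta$ is zero, and so is (4). With the corrected threshold, $\tilde\theta=n$, every $M_k$ is at most $4$, and $\min_k\xi_k\le\xi_1\le4/n$. Using the minimum for $\xi$ then makes (4) only $O(\log^2n)$. The additive term repairs neither failure.

**Example 12 (the additive term).** Let $\mathcal X=\{0,1\}$, $Q_0(0)=1$, $Q_0(1)=0$ and $\mathcal H=\{h^\star,h\}$, where $h$ errs only at $1$. Take $\Pr(X=1)=1/m$, $n=2$ and $\delta=1/(2m)$.

Then $\tilde\theta=1$, $M_1\le2$ and $\xi\le4/m$. So (4) is $O((\log m)/m)$, which is below $1$ for large $m$. But $P_0e_h=0$ and $Q_1(1)=1$, so the point $1$ is queried whenever it arrives online. This happens with probability at least $1/m>\delta$.

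**Example 13 (the slack).** Let $\mathcal X$ be a single point with $Q_0=0$, and let $\mathcal H=\{h^\star,-h^\star\}$. Take $\delta=\exp(-n^{4/5})$ and $m=\lceil n^{12/5}\rceil$, with $n$ large. For $k\ge1$ we have $Q_k=1$, $n^{4/5}\le L_k=O(n^{4/5})$, and $M_k/N_k=\min\{2/n_k,\,1/(2L_k)\}\ge1/n$.

For $k\ge1$, the slack in the pseudocode of [12] is at least $(M_k/N_k)^2\sqrt m\,L_k\ge1$, while every empirical loss is at most $1$. For $k=0$, every empirical loss is zero. So nothing is discarded, and all $n$ labels are queried. However, $\tilde\theta=1$, $\xi\le2$ and $\bar M=O(n^{8/5})$, so (4) plus the additive term is $O(n^{4/5}\log n)$.

**Example 14 (the confidence).** Use the space, policy and class of Example 12, now with $m=n^2$, $\delta=1/4$ and $\Pr(X=1)=L_K/N_K$. By (1), $M_k\le L_K$ for all $k$, and $M_K\le2$.

For large $n$ we have $w_k(1)>n>L_K$. The point $1$ is therefore always clipped, and the two classifiers tie at every step. If ties favor $h$, the excess error is $L_K/N_K$, which has order $(\log\log n)/(m+n)$. The printed error bound, with $\delta$ in place of $\delta_K$, is $O(1/(m+n))$.
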